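# Global Parameter Independence and the Characterization of Conjugate Exponential Families and Gaussian DAG Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Global parameter independence is known to determine the prior of a Gaussian DAG model. We show that it also constrains, and can determine, the likelihood. Let $p$ be a random positive continuous density of a pair $(X,Y)$, with each marginal independent of the corresponding conditional. No parametric form is assumed for $p$ or for its prior. Under two tail conditions, if uncertainty about one marginal propagates to the other, then the prior is a mixture of conjugate priors on finite-dimensional exponential families with common sufficient statistics and hyperparameters. For dependent real variables with smooth densities and no preferred origin or unit, only a growth and moment condition is needed, and $p$ is almost surely multivariate normal.

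## 1 Introduction

A Directed Acyclic Graphical (DAG) model describes the joint distribution of $X_1,\ldots,X_n$ by one local distribution per variable. Comparing structures by marginal likelihood requires a prior for each structure. Geiger and Heckerman (1999, 2002) obtain all of these from a single prior $\Pi$ on the joint distribution. Their construction requires that, for every ordering of the variables, the local distributions
$$p(x_1),\quad p(x_2\mid x_1),\quad\ldots,\quad p(x_n\mid x_1,\ldots,x_{n-1})$$
be mutually independent under $\Pi$. We call this property *global parameter independence*. It yields a score that decomposes over the nodes and agrees on equivalent structures. For two variables it is the strong hyper Markov property of Dawid and Lauritzen (1993), in the form studied by Byrne and Dawid (2014).

Existing characterizations start from a given likelihood. For the Gaussian likelihood with $n\ge3$, a prior pdf must be normal-Wishart (Geiger and Heckerman, 1999, 2002). For the multinomial likelihood it must be Dirichlet if local independence is added (Geiger and Heckerman, 1997), and Rusakov and Geiger (2001) describe the further solutions that appear otherwise. Within exponential families, related factorizations are studied under the name of cuts (Bar-Lev et al., 1994; Barndorff-Nielsen and Koudou, 1995; Consonni and Veronese, 2001).

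Geiger and Heckerman observe that one independence principle characterizes several distributions, all of them conjugate priors of exponential families. This leaves open whether the exponential family is itself forced by the principle. The question matters for flexible network models, whose scores need not agree on equivalent structures (Giudice, Kuipers, and Moffa, 2023). It also matters for causal discovery from independent mechanisms, where priors that factorize in both directions are the obstacle to identification (Guo, Tóth, Schölkopf, and Huszár, 2023; Dhir, Power, and van der Wilk, 2024).

We answer the question with the likelihood left unspecified.

**Theorem.** *Let $\Pi$ be a prior on positive continuous densities that satisfies global parameter independence.*

1. *For two variables, suppose that the tail conditions of Section 2.1 hold and that one variable influences the other. Then $\Pi$ is a mixture of conjugate priors on finite-dimensional exponential families. These families share their sufficient statistics and hyperparameters, and both marginals are cuts in each.*
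2. *For $n\ge2$ real variables with smooth densities, suppose that the growth and moment condition holds, that there is no preferred origin or unit, and that no variable is almost surely independent of the rest. Then $\Pi$ is concentrated on multivariate normal densities.*

The precise statements are Theorems 1 and 8. Neither assumes that the model is finite-dimensional or that $\Pi$ has a pdf. In particular, there is no functional equation for a prior pdf to solve, and we work with predictive distributions instead. Section 2 states the assumptions, Section 3 proves the first part, and Section 4 proves the second.

## 2 Priors for Unrestricted DAG Models

### 2.1 The Assumptions

Let $X$ and $Y$ take values in locally compact separable metric spaces, with Radon measures $dx$ and $dy$ of full support. Either may be a block of variables. Put $Z=(X,Y)$.

A *prior* $\Pi$ is the law of a random density $p(x,y)$ such that $p$ and its marginals $u(x)$ and $v(y)$ are positive, finite, and continuous. The triple $(p,u,v)$ lies in a Polish space, so regular conditional distributions exist. Let $Q$ be the conditional distribution of $Y$ given $X$, with density $q(y|x)$, and let $R$ be that of $X$ given $Y$. We write $pg=\int gp$, $uh=\int hu$, and $Qk(x)=\int k(y)q(y|x)\,dy$. Thus $v=uQ$ and $u=vR$.

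**Assumption 1 (Global parameter independence).** *Under $\Pi$, $u$ is independent of $Q$, and $v$ is independent of $R$.*

Given $p$, the cases $Z_1,Z_2,\ldots$ are a random sample from $p$. Let $\Pi_m$ be the posterior after $m$ cases, and $E_m$ its expectation.

**Assumption 2 (Growth and moments).** *There is a continuous function $W\ge1$ such that, almost surely, $\sup_z|\log p(z)|/W(z)<\infty$ and $E_m(pW^2)<\infty$ for some $m$.*

The supremum may depend on $p$ in any way. Once $E_m(pW^2)$ is finite, it almost surely remains finite for all later $m$.

Consider the predictive distribution under $\Pi_m$ of $j$ new cases $(\mathbf X,\mathbf Y)$. Let $d_{j,m}$ be the ratio of its density to the product of the densities of $\mathbf X$ and $\mathbf Y$, and put
$$c_{j,m}(t)=\sup\big\{E_m[f(\mathbf X)g(\mathbf Y);\,d_{j,m}>t]:\ E_mf^2=E_mg^2=1\big\}.$$

**Assumption 3 (No tail dependence).** *For each $j$, almost surely $\lim_{t\to\infty}\limsup_{m\to\infty}c_{j,m}(t)=0$.*

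This is a uniform integrability condition on operators, of the kind used by Wu (2000). It is not needed in Section 4.

**Definition.** $X$ *influences* $Y$ if, for two independent draws $p,p'$ from $\Pi$, with positive probability $\int u'^2/u<\infty$ and $u'Q\ne uQ$.

Some such requirement is necessary. Assumption 1 holds for every point mass, and also for $p=uv$ with arbitrary independent $u$ and $v$.

Assumption 3 holds for every prior under which the odds ratios
$$\frac{p(x,y)\,p(x',y')}{p(x,y')\,p(x',y)}$$
are bounded by a constant $L$. Indeed, then $q(y|x)\le Lq(y|x')$, so $d_{j,m}\le L^j$.

The normal-Wishart prior satisfies all three assumptions. For Assumption 2, take $W=1+|z|^2$. For Assumption 3, measure $x$ and $y$ in the Mahalanobis norms of the true distribution, so that both true regression matrices have norm less than one. Put $V=\sum_{i\le j}|x_i|^a$ and $V'=\sum_{i\le j}|y_i|^a$. Posterior moments of the regression parameters converge. Hence, given $\epsilon>0$, there are $a$ and $A$ such that for large $m$,
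$$E_m(V'\mid\mathbf X)\le\epsilon V+A,\qquad E_m(V\mid\mathbf Y)\le\epsilon V'+A.$$
By the Schur test, the region $\{V,V'>A/\epsilon\}$ contributes at most $2\epsilon$ to $c_{j,m}(t)$. The region $\{V\le A/\epsilon,\ V'>L\}$ and its mirror image each contribute at most $(2A/L)^{1/2}$. What remains is bounded, and there $d_{j,m}$ is bounded for large $m$, because the predictive $t$ densities converge locally uniformly to positive limits.

### 2.2 Predictive Distributions

We record three consequences of Assumption 1.

First, the likelihood of a sample is a function of $u$ times a function of $Q$, and also a function of $v$ times a function of $R$. So $\Pi_m$ satisfies Assumption 1. The posterior of $u$ depends only on the $X_i$, and that of $v$ only on the $Y_i$. By positivity, $\Pi_m$ and $\Pi$ have the same null sets.

Second, the odds ratios are functions of $Q$ and also functions of $R$. Conditioning on an event defined by them therefore preserves Assumption 1, and leaves the law of $u$ and the law of $v$ unchanged (Byrne and Dawid, 2014, Theorem 4).

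Third, let $\alpha_j=E\,u^{\otimes j}$ and $\beta_j=E\,v^{\otimes j}$. Let $T_j:L^2(\beta_j)\to L^2(\alpha_j)$ be conditional expectation given $X_1,\ldots,X_j$. We omit the subscript when $j=1$. Assumption 1 gives
$$T_j=E\,Q^{\otimes j},\qquad T_j^*=E\,R^{\otimes j}.$$
The operator $S_j=T_jT_j^*$ is a positive self-adjoint contraction, and
$$S_j^{\,r}(f_1\otimes\cdots\otimes f_j)=E\,[M_rf_1\otimes\cdots\otimes M_rf_j],\qquad M_r=Q_1R_1\cdots Q_rR_r, \tag{1}$$
where the factors are independent copies of $Q$ and $R$. These operators form a consistent family of $j$-point motions in the sense of Le Jan and Raimond (2004).

On functions of a given $i$ of its coordinates, $S_j$ acts as $S_i$. Being self-adjoint, it therefore *commutes with conditional expectation given any subset of $X_1,\ldots,X_j$.*

### 2.3 Exponential Families with Two Cuts

Let $h(x)$ and $k(y)$ be continuous vector statistics whose components, together with the constant $1$, are linearly independent. Consider
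$$p_{\eta,\theta}(x,y)=p_0(x,y)\exp\{\eta\cdot h(x)+\theta\cdot k(y)-\Lambda(\eta,\theta)\}, \tag{2}$$
where $(\eta,\theta)$ ranges over the interior $\Theta$ of $\{\Lambda<\infty\}$ and $0\in\Theta$. The family *has two cuts* if
$$\log Q_0e^{\theta\cdot k}=\phi(\theta)+\psi(\theta)\cdot h$$
for every $\theta$ occurring in $\Theta$, and the same holds with $X$ and $Y$ interchanged. A *conjugate prior* (Diaconis and Ylvisaker, 1979) has a pdf on $\Theta$ proportional to
$$\exp\{\nu\cdot(\eta,\theta)-N_0\Lambda(\eta,\theta)\}. \tag{3}$$

Every such prior satisfies Assumption 1. Indeed, $u$ depends only on $\eta+\psi(\theta)$ and $Q$ only on $\theta$. In these coordinates the Jacobian is one, $\Theta$ is a product, and $\Lambda$ is a sum of a function of each. The other direction is symmetric. The next section proves a converse.

## 3 Characterization of Conjugate Exponential Families

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $X$ influences $Y$. Then there are finite-dimensional continuous statistics $h$ and $k$, constants $\nu$ and $N_0$, and a measurable function $o=o(p)$ with the following property. Given $o$, the density $p$ lies in a family (2) with two cuts and has the prior (3). The base density $p_0$ may depend on $o$, but $h,k,\nu,N_0$ do not. With positive prior probability, $\mathrm{Cov}_p(h(X),k(Y))\ne0$.*

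Call $g\in L^2(Ep)$ *linearly predicted with weight $N>0$* if, with $\bar g=Eg(Z_1)$,
$$E[g(Z_{j+1})\mid Z_1,\ldots,Z_j]=\frac{N\bar g+\sum_{i\le j}g(Z_i)}{N+j}\qquad\text{for all }j. \tag{4}$$
For a function of $x$ alone, it is equivalent to condition on $X_1,\ldots,X_j$. We first produce one nonconstant function of this kind, and then derive the exponential family from it.

### 3.1 From Independence to Linear Prediction

The idea is that $S_j$ contracts interactions between cases more strongly than it contracts sums of functions of single cases. For a suitable eigenfunction of $S$, the first failure of (4) would be an interaction with the same eigenvalue.

Let $\mathcal H_j\subset L^2(\alpha_j)$ consist of the functions orthogonal to every function of fewer than $j$ coordinates. Let $\gamma_j$ be the norm of $S_j$ on $\mathcal H_j$. The first lemma reduces all high orders to one. A reduction in the same spirit, for stochastic exchange models, is given by Caputo, Quattropani, and Sau (2026).

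**Lemma 2.** *Let $J$ be even and $j\ge J$. If $G\in\mathcal H_j$ is symmetric and $S_jG=\sigma G$ with $\sigma>\gamma_J$, then $G=0$.*

**Proof:** Each $\alpha_i$ is positive and lower semicontinuous, hence bounded below on compact sets. Let $\omega$ be bounded, with compact support and $\int\omega\,dx=0$. Then $\omega^{\otimes J}/\alpha_J\in\mathcal H_J$, so (1) gives $E(\omega M_rf)^J=O(\gamma_J^r)$ for bounded $f$.

Take $j$ such functions $\omega_i$ and bounded functions $f_i$. Put $A=(\bigotimes\omega_i)/\alpha_j$ and $B=\bigotimes f_i$. Applying Hölder's inequality to $J$ of the factors and bounding the others,
$$\langle A,S_j^rB\rangle=E\prod_{i\le j}\omega_iM_rf_i=O(\gamma_J^r).$$
The Stieltjes transform of the spectral measure of the pair $(A,B)$ therefore extends holomorphically outside the disc of radius $\gamma_J$. So that measure has no atom at $\sigma$. The functions $B$ span a dense subspace, hence $A\perp G$. That is, $\int G\,\bigotimes\omega_i=0$.

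Let $I_i$ integrate the $i$th coordinate against a fixed bounded density of compact support. We have shown that $\prod_i(1-I_i)G=0$. Expanding and symmetrizing gives $G=\sum_if(x_{-i})$, where $f$ is a symmetric measurable function of $j-1$ coordinates.

We check that $f$ is square integrable. The inclusion matrix between the $(j-1)$-subsets and the $j$-subsets of a set of size $2j-1$ is invertible (Gottlieb, 1966). So $f(X_1,\ldots,X_{j-1})$ is a linear combination of the values of $G$ on the $j$-subsets of $X_1,\ldots,X_{2j-1}$. Hence $f\in L^2(\alpha_{j-1})$, and $G$ is orthogonal to itself. $\square$

Now draw $p_\infty$ from $\Pi$ and an infinite sample from $p_\infty$. A superscript $(m)$ refers to $\Pi_m$. Put $S_\infty=Q_\infty R_\infty$, acting on $L^2(u_\infty)$. To compare different $m$, identify $f\in L^2(\alpha_j^{(m)})$ with $f\,(\alpha_j^{(m)})^{1/2}\in L^2(dx_1\cdots dx_j)$, and likewise for $u_\infty^{\otimes j}$ and for $Y$. Convergence below refers to this identification.

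**Lemma 3.** *Under Assumptions 1 and 3, the following hold almost surely.*

*(a) $S_j^{(m)}\to S_\infty^{\otimes j}$ in operator norm for every $j$. The operator $S_\infty$ is compact, and its norm $\rho$ on functions of mean zero is less than one.*

*(b) An eigenfunction $g$ of $S_\infty$ with eigenvalue $\lambda\in(0,1)$ is a limit of functions $g_m$, each a combination of eigenfunctions of $S^{(m)}$ whose eigenvalues tend to $\lambda$. Tensor products of finitely many such sequences converge to the tensor product of the limits.*

**Proof:** The infinite sample determines $p_\infty$. By martingale convergence, $E_m\,p^{\otimes j}\to p_\infty^{\otimes j}$ in $L^1$.

The kernel of $T_j^{(m)}$ is $d_{j,m}(\alpha_j^{(m)}\beta_j^{(m)})^{1/2}$. Write $T_j^{(m)}=T'+T''$, where $T'$ has $\min(d_{j,m},t)$ in place of $d_{j,m}$. The kernels of $T'$ converge locally in measure and are dominated by a sequence converging in $L^2$. So $T'$ converges in Hilbert–Schmidt norm. Also $\|T''\|\le c_{j,m}(t)$, and by Fatou's lemma the limiting remainder has norm at most $\limsup_m c_{j,m}(t)$. Letting $t\to\infty$ gives norm convergence and compactness.

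If $S_\infty f=f$, then $f(X)=R_\infty f(Y)$ almost surely, and positivity of $p_\infty$ makes $f$ constant. Thus $\rho<1$.

For (b), let $g_m$ be the spectral projection of $g$ onto the eigenvalues of $S^{(m)}$ near $\lambda$. By (a), these projections converge in norm and eventually have constant rank.

Fix $a\ge2$, and use the splitting above with $j=1$. Since $T''$ is a contraction on $L^\infty$, interpolation gives $\|T''\|_{L^a\to L^a}\le c_{1,m}(t)^{2/a}$. Choose $t$ so that this is below $\lambda/4$ for large $m$. If $S^{(m)}f=\lambda'f$ with $\lambda'\ge\lambda/2$, then
$$f=(\lambda'-T''T^*)^{-1}T'T^*f,$$
where the Neumann series converges in both $L^2$ and $L^a$. Since $\|T'T^*f\|_\infty\le t\|f\|_2$, we get $\|f\|_a\le(4t/\lambda)\|f\|_2$.

So $g_m$ is eventually bounded in each $L^a(\alpha^{(m)})$. By Hölder's inequality, a product of $j$ such sequences is bounded in $L^4(\alpha_j^{(m)})$. It also converges locally in measure. Truncation at a large level now gives the asserted convergence. $\square$

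**Theorem 4.** *Suppose that Assumptions 1 and 3 hold and that $X$ influences $Y$. With positive probability, for infinitely many $m$, the posterior $\Pi_m$ has a linearly predicted function $h(x)$ such that $E_mRh$ is not constant.*

**Proof:** Under $\Pi_m$, denote new cases again by $X_1,X_2,\ldots$, and put $Cg(x)=E_m[g(X_2)\mid X_1=x]$. This operator is self-adjoint and commutes with $S^{(m)}$. Since $\langle g,Cg\rangle=E_m(ug)^2$, its kernel is
$$\mathcal N_m=\{g:\ ug=0\text{ almost surely}\}.$$
Let $\sigma_m$ be the norm of $S^{(m)}$ on the orthogonal complement of $\mathcal N_m$ and the constants.

Fix $p_\infty$ for which a set of $u'$ of positive prior probability satisfies $\int u'^2/u_\infty<\infty$ and $u'Q_\infty\ne v_\infty$. Fix a sample for which Lemma 3 holds. By martingale convergence and Fubini's theorem, we may also assume, for almost every $u'$ and every integer $L\ge\int u'^2/u_\infty$, that
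$$\Pi_m\Big\{u:\int u'^2/u\le L\Big\}\to1. \tag{5}$$

*Step 1: $\sigma_m$ does not tend to zero.* Suppose it does. Take an orthonormal basis of the eigenspaces of $S_\infty$ with eigenvalues in $(0,1)$. For each basis element $g$, the functions $g_m$ of Lemma 3 eventually lie in $\mathcal N_m$. There are countably many of them, so we can choose $u'$ as above with $u'g_m=0$ for all of these.

By (5) and Jensen's inequality, $\int u'^2/\alpha^{(m)}$ is eventually bounded. Hence $u'/(\alpha^{(m)})^{1/2}$ converges weakly in $L^2$ to $u'/u_\infty^{1/2}$, and $u'g=\lim u'g_m=0$.

Thus $w=u'/u_\infty-1$ satisfies $S_\infty w=0$, and so $R_\infty w=0$. This gives $u'Q_\infty=v_\infty(1+R_\infty w)=v_\infty$, a contradiction.

Pass to a subsequence with $\sigma_m\to\sigma>0$.

*Step 2: the first failure of (4) is an interaction.* By Lemma 3(a), for large $m$ the number $\sigma_m$ lies above the essential spectrum. It is therefore an eigenvalue of finite multiplicity on the complement used to define it. In that eigenspace choose an eigenfunction $h$ of $C$. It has mean zero and is not in $\mathcal N_m$, so
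$$0<E_m(uh)^2<E_m\,u(h^2).$$
Hence $Ch=h/(N+1)$ for some $N>0$. Define
$$G_j=E_m[h(X_{j+1})\mid X_1,\ldots,X_j]-\frac1{N+j}\sum_{i\le j}h(X_i).$$
The function $G_j$ is symmetric, and $G_1=0$. By the commutation property of Section 2.2, $S_j^{(m)}G_j=\sigma_mG_j$.

Suppose that some $G_j$ is nonzero, and let $j\ge2$ be the first such index. Write $H=\sum_{i<j}h(X_i)$. Since $G_{j-1}=0$,
$$E_m[G_j\mid X_1,\ldots,X_{j-1}]=\frac H{N+j-1}-\frac1{N+j}\Big(H+\frac H{N+j-1}\Big)=0.$$
By symmetry, $G_j\in\mathcal H_j$.

Moreover, $G_j$ is orthogonal to every square integrable product $g_1\otimes\cdots\otimes g_j$ with all $g_l\in\mathcal N_m$. To see this, condition $h(X_i)\prod_lg_l(X_l)$ on $u$, for any $i\le j+1$. Since $j\ge2$, at least one factor $ug_l=0$ appears.

*Step 3: no such interaction exists for large $m$.* Fix $j$. Any sequence of unit vectors $F_m\in\mathcal H_j^{(m)}$ has a weakly convergent subsequence. Its limit $F$ has mean zero in each coordinate under $u_\infty$. By Lemma 3(a),
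$$\langle F_m,S_j^{(m)}F_m\rangle\to\langle F,S_\infty^{\otimes j}F\rangle\le\rho^j. \tag{6}$$
So $\limsup_m\gamma_j^{(m)}\le\rho^j$. Choose an even $J$ with $\rho^J<\sigma$. By Lemma 2, for large $m$ a first failure must have order less than $J$.

If failures occur infinitely often, we may therefore fix their order $j$ and apply (6) to $F_m=G_j/\|G_j\|$. For an eigenfunction of $S_\infty$ with eigenvalue in $(\sigma,1)$, the approximations of Lemma 3(b) eventually lie in $\mathcal N_m$. By Step 2, $F$ is orthogonal to all products of $j$ such eigenfunctions.

Expand $F$ in a product eigenbasis. Every term has one factor with eigenvalue at most $\sigma$, and its other factors have eigenvalues at most $\rho$. Thus (6) yields
$$\sigma\le\sigma\rho^{\,j-1}<\sigma,$$
which is impossible.

Hence (4) holds for all large $m$ in the subsequence. Finally, $E_mRh=T^*h$ has mean zero and squared norm $\sigma_m\|h\|^2>0$. $\square$

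### 3.2 From Linear Prediction to Exponential Families

Diaconis and Ylvisaker (1979) relate linear prediction to conjugacy within a given exponential family, by integration by parts. Here the family has to be constructed.

For a function $g$, define
$$D(pf)=p(fg)-(pf)(pg),\qquad D\log p(z)=g(z)-pg,$$
$$D\log u(x)=\int g(x,y)q(y|x)\,dy-pg,$$
where $f$ is bounded, and extend $D$ by the chain rule. This is the formal derivative along the densities proportional to $pe^{tg}$. We do not assume that these densities exist.

**Lemma 5.** *Under Assumption 1, let $g$ be linearly predicted with weight $N$. Let $\Phi$ be a bounded $C^1$ function, with bounded gradient, of finitely many of the quantities $pf$, $\log p(z)$, and $\log u(x)$. If the points $z$ and $x$ avoid certain null sets depending on $g$, then*
$$E\,D\Phi=N\,E[(pg-\bar g)\Phi]. \tag{7}$$
*Conversely, (7) for all products $\Phi=\prod_ipf_i$ implies (4).*

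**Proof:** Multiplying (4) by $\prod_{i\le j}f_i(Z_i)$ and taking expectations gives exactly (7) for $\Phi=\prod_ipf_i$. This proves the converse. By polynomial approximation in $C^1$, it also proves (7) for $C^1$ functions of the $pf_i$.

Take refining countable partitions into cells of finite measure whose diameters tend to zero. Let $f_z$ be the normalized indicator of the cell containing $z$. For almost every $z$, we have $pf_z\to p(z)$ by continuity. The map $z\mapsto p(z)g(z)$ is integrable with values in $L^1(\Pi)$, so martingale convergence gives $p(f_zg)\to p(z)g(z)$ in $L^1(\Pi)$ for almost every $z$. The same argument applies to $u(x)$. Hence (7) holds when $\Phi$ has compact support in the logarithmic coordinates.

The quantity $D\log p(z)$ is integrable. So is $D\log u(x)$ for almost every $x$, because
$$E\int|g(x,y)|q(y|x)\,dy=E\big[|g(Z)|\ \big|\ X=x\big].$$
A smooth cutoff can therefore be removed by dominated convergence. $\square$

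**Lemma 6.** *Under Assumption 1, let the components of $g=(g_1,\ldots,g_d)$ be linearly predicted with weight $N$ and, together with $1$, linearly independent. Suppose that $|\log p|=O(W)$ almost surely. Then $g$ has a continuous version with $|g|=O(W)$. Moreover, there is a function $o(p)$ such that, given $o$,*
$$p=p_o\,e^{s\cdot g-\Lambda_o(s)},$$
*where $s$ has a pdf proportional to $\exp\{N\bar g\cdot s-N\Lambda_o(s)\}$ on the interior of $\{\Lambda_o<\infty\}$.*

**Proof:** Choose points $z_0,z_1,\ldots$ outside the null sets of Lemma 5, such that the pairs $(z_i,g(z_i))$ are dense in the support of the law of $(Z,g(Z))$. An independent sample from $Ep$ has these properties almost surely. Number the points so that $g(z_0),\ldots,g(z_d)$ are affinely independent.

Put
$$o_i=\log p(z_i)-\log p(z_0)-s\cdot(g(z_i)-g(z_0)),$$
where $s=s(p)\in\mathbb R^d$ is determined by $o_1=\cdots=o_d=0$. The pair $(s,o)$ determines $p$ by continuity. The derivative $D$ associated with $g_l$ annihilates every $o_i$, and sends $s$ to the $l$th unit vector.

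Apply (7) to a smooth function of finitely many $o_i$ times $\varphi(s)$, where $\varphi\in C_c^1(\mathbb R^d)$. Countably many test functions suffice. So for almost every $o$, the conditional law $\Pi_o$ of $s$ satisfies
$$\int\nabla\varphi\,d\Pi_o=N\int(pg-\bar g)\,\varphi\,d\Pi_o\qquad\text{for all }\varphi\in C_c^1. \tag{8}$$
The distributional gradient of $\Pi_o$ is thus a finite measure, and $\Pi_o$ is absolutely continuous.

In particular, a typical value of $o$ is shared by $d+1$ densities with affinely independent values of $s$. Their log ratios are continuous and $O(W)$. At the points $z_i$, they equal $(s-s')\cdot g$ plus a constant. So $g$ agrees at all $z_i$ with a continuous function that is $O(W)$. The graph of that function is closed, and hence contains the support of $(Z,g(Z))$. It is therefore a version of $g$.

All densities with a given $o$ now have the stated exponential form. The boundary of the convex set $\{\Lambda_o<\infty\}$ has Lebesgue measure zero, and in its interior $pg=\nabla\Lambda_o(s)$. There, (8) says that $e^{N\Lambda_o(s)-N\bar g\cdot s}\,\Pi_o$ has zero gradient. $\square$

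**Theorem 7.** *Suppose that Assumption 1 holds, $|\log p|=O(W)$ almost surely, and $E(pW^2)<\infty$. Fix $N>0$. Let $\mathcal A$ and $\mathcal B$ be the spaces of functions of $x$ and of $y$, respectively, that are linearly predicted with weight $N$. Then these are finite-dimensional spaces of continuous functions, and almost surely*
$$Q\mathcal B\subseteq\mathcal A,\qquad R\mathcal A\subseteq\mathcal B.$$
*If $(1,h)$ and $(1,k)$ are bases, then, given a suitable $o(p)$, the density lies in a family (2) with two cuts and has the prior (3), with $N_0=N$ and $\nu=N(\bar h,\bar k)$.*

**Proof:** *Finite dimension.* The functions linearly predicted with weight $N$ form a closed subspace of $L^2(Ep)$. By Lemma 6 and the closed graph theorem, $|g(z)|\le c\|g\|_2W(z)$ on this subspace. Any orthonormal $e_1,\ldots,e_d$ in it therefore satisfy $\sum_ie_i(z)^2\le c^2W(z)^2$. Integrating gives $d\le c^2E(pW^2)$. This is Grothendieck's argument for closed subspaces of bounded functions.

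*The inclusions.* Take $g\in\mathcal B$ and $\Phi=\Phi_1\Phi_2$ in (7). Here $\Phi_1=\prod_iuf_i$, and $\Phi_2$ is an admissible function of finitely many values $\log q(y|x)$. We have
$$pg=u(Qg),\qquad D(uf)=\mathrm{Cov}_u(f,Qg),\qquad D\log q(y|x)=g(y)-Qg(x).$$
In particular, $D\Phi_2$ depends only on $Q$. For a fixed $f\in L^2(\alpha)$, let $D_f$ be the derivative associated with $f$, and put
$$\Delta(f)=E\,[D_f\Phi_1-N(uf-\alpha f)\Phi_1].$$
By independence, $E\,\alpha((Qg)^2)\le\beta(g^2)$. So $\Delta(Qg)$ is a well-defined integrable function of $Q$.

From (7) for $\Phi_1\Phi_2$, subtract $E\Phi_1$ times (7) for $\Phi_2$. Since $u$ and $Q$ are independent, the terms containing $D\Phi_2$ cancel, leaving
$$E[\Phi_2\,\Delta(Qg)]=0.$$
The values of $q$ on a dense sequence determine $Q$, so $\Delta(Qg)=0$ almost surely. Countably many products $\Phi_1$ of probabilities of sets suffice to verify (4). Hence $Qg\in\mathcal A$ almost surely. The other inclusion is symmetric.

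*The cuts.* Apply Lemma 6 to $g=(h,k)$, choosing $p_o$ so that $0\in\Theta$. Let $\Theta'$ be the projection of $\Theta$ on the coordinate $\theta$, and put
$$L(x,\theta)=\log Q_oe^{\theta\cdot k}(x).$$
The conditional prior has a positive pdf on $\Theta$. So for a dense set of $\theta\in\Theta'$, the function $L(\cdot,\theta)$ is finite and continuous, and the components of $\nabla_\theta L(\cdot,\theta)=Q_\theta k$ belong to $\mathcal A$.

By convexity in $\theta$, both $L$ and $\nabla_\theta L$ are finite and jointly continuous for all $\theta\in\Theta'$. The inclusion therefore holds for every $\theta\in\Theta'$. Integrating from $0$ gives $L(\cdot,\theta)\in\mathcal A$. The second cut is symmetric. $\square$

**Proof of Theorem 1:** By Theorem 4 and Assumption 2, some posterior $\Pi_m$ with $E_m(pW^2)<\infty$ has a linearly predicted function $h_0(x)$ such that $E_mRh_0$ is not constant. Apply Theorem 7 to $\Pi_m$ with the weight $N$ of $h_0$. With positive probability $Rh_0$ is a nonconstant member of $\mathcal B$, and then
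$$\mathrm{Cov}_p(h_0,Rh_0)=\mathrm{Var}_p(Rh_0)>0.$$
To return to $\Pi$, divide by the likelihood of the $m$ cases. Given $o$, this preserves the form (3), with $N_0=N-m$ and $\nu=N(\bar h,\bar k)-\sum_{i\le m}(h(x_i),k(y_i))$. $\square$

## 4 Characterization of Gaussian DAG Models

In this section $\Pi$ is a prior on positive $C^2$ densities on $\mathbb R^n$, $n\ge2$, all of whose marginal densities are finite and continuous.

**Assumption 4 (No preferred origin or unit).** *For almost every $p$, every density obtained from $p$ by transformations $x_i\mapsto a_i+b_ix_i$ with $b_i>0$ belongs to the support of $\Pi$, in the topology of locally uniform convergence. No variable has an almost surely constant mean.*

This concerns which distributions are considered possible. The prior itself need not have any invariance.

**Theorem 8.** *Suppose that global parameter independence holds for every ordering, that Assumption 2 holds with some $W\ge1+|z|^2$, and that Assumption 4 holds. Suppose also that no variable is almost surely independent of the remaining variables. Then $p$ is almost surely multivariate normal.*

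*If, in addition, $n\ge3$ and the mean and precision matrix have a positive joint pdf, then that pdf is normal-Wishart.*

Every normal-Wishart prior satisfies these hypotheses.

For the two lemmas below, let $X$ be one variable and $Y$ the vector of the others, and assume the hypotheses of Theorem 8. Replacing $\Pi$ by a posterior, we may suppose that $E(pW^2)<\infty$. Then $\alpha$ and $\beta$ have fourth moments. The first lemma takes the place of Theorem 4. It magnifies a density near one point, so that the dependence becomes weak and nearly bilinear.

**Lemma 9.** *The function $x$ is linearly predicted.*

**Proof:** Write
$$\kappa_p(x,y)=\log\frac{p(x,y)\,p(0,0)}{p(x,0)\,p(0,y)}.$$
Choose $p^\circ$ satisfying the support condition of Assumption 4, under which $X$ and $Y$ are dependent. At some point $z^\circ$ and for some coordinate $y^l$, we have $w=\partial_x\partial_{y^l}\log p^\circ\ne0$.

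Let $p^\epsilon(z)$ be proportional to $p^\circ(z^\circ+B_\epsilon z)$, where $B_\epsilon$ multiplies $x$ and $y^l$ by $\epsilon$ and the other coordinates by $\epsilon^2$. Put $\delta=w\epsilon^2$. As $\epsilon\to0$, we have $\kappa_{p^\epsilon}/\delta\to xy^l$ locally uniformly. Also $|\kappa_{p^\epsilon}|\le c|\delta||x||y|$ when $|x|,|y|\le1/\epsilon$.

By the fourth moments, we can choose $L=L(\epsilon)\to\infty$ such that
$$|\delta|L^4\to0,\qquad \tau:=\alpha(|x|>L)+\beta(|y|>L)=o(\delta).$$
Condition $\Pi$ on the event that $|\kappa_p-\kappa_{p^\epsilon}|<\delta^2$ on the box $\{|x|,|y|\le L\}$. This event has positive probability by Assumption 4. By Section 2.2, the conditioned prior satisfies Assumption 1, and the laws of $u$ and $v$ are unchanged.

Let $\kappa$ equal $\kappa_p$ on the box and zero elsewhere. Then $|\kappa|\le\zeta$ for a nonrandom $\zeta=O(\delta L^2)$, and $\zeta^2=o(\delta)$.

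Let $b$ be the density of $Y$ given $X=0$ and $|Y|\le L$. For $|x|\le L$, the density of $Y$ given $X=x$ and $|Y|\le L$ is proportional to $b\,e^{\kappa(x,\cdot)}$. Hence, for all $x$,
$$q(\cdot|x)=b\Big(1+\kappa(x,\cdot)-\int\kappa(x,y)b(y)\,dy\Big)+e_x,$$
where
$$\|e_x\|_1=O\big(\zeta^2+Q(x,\{|y|>L\})+1_{|x|>L}\big).$$
The error has expected $\alpha$-average, and expected $u$-average, of order $\zeta^2+\tau=o(\delta)$. In particular, $E\|v-b\|_1=O(\zeta+\tau)$.

Let $F(y_1,\ldots,y_j)$ be bounded and symmetric. Multiplying $j$ of these expansions gives, in $L^1(\alpha_j)$,
$$T_jF=E\,b^{\otimes j}F+\sum_{i\le j}E\,\mathrm{Cov}_{b^{\otimes j}}\big(F,\kappa(x_i,Y_i)\big)+o(\delta).$$
Replacing $b$ by $v$ in the covariances costs $O(\zeta(\zeta+\tau))=o(\delta)$. Replacing $\kappa$ by $\delta xy^l$ then costs at most a constant times
$$\iint\sup_p|\kappa-\delta xy^l|\,\alpha(x)\beta(y)\,dx\,dy,$$
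where the supremum is over the conditioning event. This is $o(\delta)$ by dominated convergence. Thus
$$T_jF=\text{constant}+\delta\,c(F)\sum_{i\le j}x_i+o(\delta),\qquad c(F)=E\,\mathrm{Cov}_{v^{\otimes j}}(F,Y_1^l). \tag{9}$$
The number $c(F)$ does not depend on $\epsilon$.

Take $\varphi(y)=\arctan y^l$, so that $c(\varphi)>0$. Let $F=E[\varphi(Y_{j+1})\mid Y_1,\ldots,Y_j]$, which also does not depend on $\epsilon$. By Section 2.2, $F$ is also the conditional expectation given $Z_1,\ldots,Z_j$, and so
$$T_jF=E[T\varphi(X_{j+1})\mid X_1,\ldots,X_j].$$
Apply (9) to both sides, subtract the means, divide by $\delta$, and let $\epsilon\to0$. We obtain constants $a_j$ with
$$E[X_{j+1}-\bar x\mid X_1,\ldots,X_j]=a_j\sum_{i\le j}(X_i-\bar x).$$

The predictive correlation $\lambda$ between two cases of $X$ lies in $(0,1)$, because the mean of $u$ is random and its variance is positive. Multiplying by $X_1-\bar x$ and taking expectations gives $\lambda=a_j(1+(j-1)\lambda)$. This is (4) with $N=1/\lambda-1$. $\square$

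We use two classical results. A finite-dimensional translation-invariant space of continuous functions on $\mathbb R$ consists of exponential polynomials (Anselone and Korevaar, 1964). And if two linear forms in independent variables $\xi_1,\xi_2$ are independent, with all four coefficients nonzero, then $\xi_1$ and $\xi_2$ are normal (the Skitovich–Darmois theorem; see Kagan, Linnik, and Rao, 1973).

**Lemma 10.** *The marginal $u$ is almost surely normal.*

**Proof:** Apply Theorem 7 with the weight found in Lemma 9. Put
$$\mathcal A'=\{f:\ f(a+b\,\cdot)\in\mathcal A\text{ for all }a\in\mathbb R,\ b>0\}.$$
This space is finite-dimensional and contains $x$. Translation invariance makes its members exponential polynomials, and dilation invariance excludes nonzero exponents. So $\mathcal A'$ is the space of polynomials of degree at most $d$, for some $d\ge1$.

We claim that, for almost every $p$,
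$$\log Qe^g\in\mathcal A'\qquad\text{for all }g\in\mathcal B\text{ near }0. \tag{10}$$
By Theorem 7, almost every $p$ has a convex neighborhood of $0$ in $\mathcal B$ on which $\log Qe^g\in\mathcal A$. Fix such a $p$ satisfying the support condition, a function $g$ in that neighborhood, and numbers $a$ and $b>0$.

The kernel $\tilde Q(x,\cdot)=Q(a+bx,\cdot)$ belongs to a density in the support. That density is a locally uniform limit, hence an $L^1$ limit, of densities for which the conclusion of Theorem 7 holds. Along a subsequence, their kernels $Q_r(x,\cdot)$ converge to $\tilde Q(x,\cdot)$ in total variation for all $x$ in a set $\Omega$ of full measure.

Choose points $x_i\in\Omega$ and functions $c_i\in\mathcal A$ such that $f=\sum_if(x_i)c_i$ for every $f\in\mathcal A$. For $x\in\Omega$ and small real $t$,
$$\log Q_re^{tg}(x)=\sum_ic_i(x)\log Q_re^{tg}(x_i).$$
There is a segment of the imaginary axis around $0$, independent of $r$ for large $r$, on which these finitely many transforms stay within $1/2$ of $1$. The identity holds on that segment by analytic continuation, and there it passes to the limit $\tilde Q$. A second continuation gives it for $\tilde Q$ and real $t\in[0,1]$. By continuity in $x$, we get $\log\tilde Qe^g\in\mathcal A$. This proves (10).

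Put $M=QR$. By the second cut and (10), $\log Me^f\in\mathcal A'$ for all $f\in\mathcal A'$ near $0$. Differentiating at $f=tx$ shows that, for small $t$, the Markov kernel
$$M_tf=M(e^{tx}f)/Me^{tx}$$
maps $\mathcal A'$ into itself. In particular, its mean $\mu_t=M_tx$ is a polynomial.

This polynomial is affine. For $d=1$ there is nothing to prove. For $d\ge2$, let $e$ be the largest even integer not exceeding $d$. Jensen's inequality gives $\mu_t^{\,e}\le M_t(x^e)$, so $e\deg\mu_t\le e+1$.

The variance of $M_t(x,\cdot)$ is $\partial_t\mu_t(x)$. It is affine in $x$ and positive on all of $\mathbb R$, so it does not depend on $x$. Consequently
$$\log Me^{tx}=\rho\,tx+\phi(t)$$
for some number $\rho$ and some function $\phi$.

Draw $X$ from $u$ and $X'$ from $M(X,\cdot)$. We have shown that $\xi=X'-\rho X$ is independent of $X$. The pair $(X,X')$ is exchangeable, has a density, and has correlation $\rho$. So $|\rho|<1$, and the forms
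$$X'=\rho X+\xi,\qquad X-\rho X'=(1-\rho^2)X-\rho\xi$$
are independent as well. If $\rho\ne0$, the Skitovich–Darmois theorem shows that $u$ is normal, as for reversible autoregressions (Weiss, 1975). If $\rho=0$, then $\mathrm{Var}_v(Rf)=\mathrm{Cov}(f(X),f(X'))=0$ for every bounded $f$, so $X$ and $Y$ are independent under $p$.

Thus $u$ is almost surely normal on the event that $X$ and $Y$ are dependent. That event has positive probability and is determined by $Q$, so it is independent of $u$. The lemma follows. $\square$

**Proof of Theorem 8:** By Lemma 10, all univariate marginals are almost surely normal.

Next, let $X$ be one variable and $Y$ any nonempty set of other variables. The marginal $v$ of $Y$ is independent of the conditional $R$ of $X$ given $Y$. So for almost every $R$, the density $v'R$ is normal for almost every $v'$. Normal densities are closed in $L^1$, so this holds for every $v'$ in the $L^1$ support of the law of $v$. By Assumption 4, that support contains densities that concentrate at any prescribed point $y$. Since $R(y,\cdot)$ is $L^1$-continuous in $y$, it is normal for every $y$.

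Now fix a density with these properties. We show by induction on their dimension that all its marginals are normal. The logarithm of a marginal is quadratic in each coordinate separately, and is therefore a polynomial. Singling out any one coordinate $x$, write it as
$$-A(y)x^2+B(y)x+C(y),\qquad A>0.$$
Integration over $x$ gives
$$\log v(y)=\tfrac12\log\frac{\pi}{A(y)}+\frac{B(y)^2}{4A(y)}+C(y), \tag{11}$$
and the left side is quadratic by the induction hypothesis. So $\log A$ is a rational function, which forces the polynomial $A$ to be constant.

The same argument applies to every coordinate, so every pure second derivative of the log density is constant. Thus $\partial_i^2B=0$ and $\partial_i^2C$ is constant. Differentiating (11) twice in the $i$th coordinate shows that $(\partial_iB)^2$ is constant. Hence $B$ is affine, and by (11), $C$ is quadratic. This completes the induction.

Finally, Geiger and Heckerman (1999, 2002) prove that for $n\ge3$, a joint pdf of the mean and precision matrix satisfying global parameter independence for every ordering is normal-Wishart. This gives the last assertion. $\square$

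## 5 Discussion

Theorem 1 explains why the distributions characterized by global parameter independence are conjugate priors. Under its conditions, independence produces sufficient statistics, linear prediction, and an equivalent sample size that is common to the two ends of the arc. Theorem 8 shows that the linear Gaussian likelihood is forced for real variables measured in arbitrary units. Under its growth and moment condition, replacing that likelihood by normal mixtures, $t$ distributions, or nonlinear regressions is incompatible with the construction of Geiger and Heckerman, whatever prior is chosen.

The results can also be read causally. Suppose that the distribution of a cause and its mechanism vary independently across environments. Under our hypotheses, the reverse factorization can share this independence only if the environments have the conjugate structure of Theorem 1. In the setting of Theorem 8 with two variables, they must all be Gaussian.

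The mixture in Theorem 1 cannot be avoided. For a typical normal-Wishart prior, the statistics are $x$ and $y$, and $o$ is the precision matrix. The arbitrary function of the off-diagonal precision that Geiger and Heckerman find for $n=2$ is part of the law of $o$.

Changes of unit cannot be dropped from Assumption 4. Let $(\xi_1,\xi_2)$ be centered normal with a Wishart prior, and put $X_i=\log\xi_i^2$. Global parameter independence holds and the model is closed under changes of origin, but it is not Gaussian.

Two questions remain open. Theorem 1 does not determine which laws of $o$ can occur. And we do not know whether Assumption 3, which Theorem 8 does without, can be removed from Theorem 1.
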